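# Mixed Robust/Average Submodular Partitioning: An Elementary Proof of the Tight Factor $m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of partitioning $n$ items into $m$ blocks, each with its own monotone submodular cost, so as to minimize a mixture of the largest and the average block cost. Wei, Iyer, Wang, Bai and Bilmes (2015) proved that this problem admits an $m$-approximation and that the factor is tight in the robust case. They obtain the approximation by rounding an exact solution of a convex program. We give a proof that needs no relaxation, rounding or optimization subroutine. A greedy rule visits each item once and uses at most $mn(n+1)$ function evaluations in total. Its analysis is one telescoping sum, read in two ways. The conclusion is also stronger: every block costs at most the minimum *total* cost of any partition, so one output is an $m$-approximation for all mixtures at once. We include a self-contained proof of the matching lower bound.

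## 1 Introduction

When data are split among machines, or pixels among segments, one may care about the most expensive block, the average block, or both. Wei et al. (2015) express these goals in a single objective. Let $V$ be a set of $n$ items, and let $\Pi$ be the set of ordered partitions $\pi=(A_1^\pi,\dots,A_m^\pi)$ of $V$ into $m$ possibly empty blocks. For $0\le\lambda\le1$, their Problem 2 is

$$
\min_{\pi\in\Pi}F_\lambda(\pi),\qquad F_\lambda(\pi)=(1-\lambda)\max_i f_i(A_i^\pi)+\frac{\lambda}{m}\sum_{j=1}^m f_j(A_j^\pi).
$$

Each $f_i$ is monotone, submodular and normalized ($f_i(\emptyset)=0$), and is accessed through value queries. An instance is *homogeneous* if the $f_i$ coincide. The unrestricted setting is called *heterogeneous*.

Wei et al. analyze several algorithms for this problem and for its max-min counterpart. We take as their main theorem the result in which their upper and lower bounds meet for general $m$:

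> For every $\lambda$, an $m$-approximation can be found in polynomial time in the heterogeneous setting. For $\lambda=0$, fixed $\epsilon>0$ and $m=o(\sqrt{n/\log n})$, no algorithm with polynomially many queries achieves $(1-\epsilon)m$, even in the homogeneous setting.

We prove both halves from the definitions. Section 2 treats $\lambda=0$, Section 3 treats general $\lambda$, and Section 4 concludes. The proofs are in the Appendix.

### 1.1 Sub-categorizations and Related Previous Work

**Robust case ($\lambda=0$):** This case is known as *submodular load balancing* (SLB). For homogeneous instances, Svitkina and Fleischer (2008) show that the best factor in terms of $n$ is $\Theta(\sqrt{n/\log n})$. An arbitrary partition achieves the factor $m$ on such instances, so the content of the upper bound lies in the heterogeneous setting. There, the algorithm LovászRound of Wei et al. replaces each $f_i$ by its Lovász extension, solves the resulting program, and sends each item to the block holding its largest fraction. The rounding is easy to analyze. Obtaining the fractional solution rests on the convexity of the extension (Lovász, 1983) and on polynomial-time optimization from a separation oracle (Grötschel et al., 1981). This is the simplest earlier proof that we know of.

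**Average case ($\lambda=1$):** Svitkina and Tardos (2010) obtain the factor $1+\ln n$, and Mizutani (2025) obtains $m/2$. The factor $m$ also follows from covering algorithms in the tradition of Bar-Yehuda and Even (1981). One is the primal-dual method of Iwata and Nagano (2009), which calls submodular function minimization (SFM). Another is the greedy method of Koufogiannakis and Young (2013). These theorems bound the sum of the block costs, and a factor $m$ for the sum gives only $m^2$ for SLB.

**Mixed case ($0<\lambda<1$):** The algorithm GeneralLovászRound of Wei et al. achieves the factor $m$ by rounding a convex program that depends on $\lambda$.

| Case | Method | Factor | Main tool |
|---|---|---|---|
| $\lambda=1$ | Svitkina and Tardos | $1+\ln n$ | SFM |
| $\lambda=1$ | Mizutani | $m/2$ | ellipsoid method |
| $\lambda=1$ | Koufogiannakis and Young | $m$ | greedy |
| $\lambda=0$ | LovászRound | $m$ | convex programming |
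| a given $\lambda$ | GeneralLovászRound | $m$ | convex programming |
| all $\lambda$ at once | GreedLevel (this paper) | $m$ | greedy |

*Table 1: Guarantees in the heterogeneous setting.*

### 1.2 Our Contributions

We show that a one-pass algorithm, GreedLevel, finds a partition $(A_1,\dots,A_m)$ with

$$
\max_i f_i(A_i)\ \le\ \min_{\pi\in\Pi}\sum_{j=1}^m f_j(A_j^\pi). \tag{1}
$$

Aiming at (1) is what simplifies the proof. The inequality involves no $\lambda$ and no approximation factor, and its right side does not ask for balance among the blocks. It can therefore be certified one item at a time, with no global optimization. The factor $m$ appears only at the end, when the sum is written as $m$ times an average.

Two ingredients come from earlier work. The rule of raising several variables at equal cost is due to Koufogiannakis and Young (2013), and our update is essentially their greedy step applied to a sum of Lovász extensions. Applying diminishing returns separately to each level set appears in Wang and Wong (2016, Lemma 4.2), in the context of online vertex cover. Our contribution is the observation that equal increments bound each block separately, together with the resulting direct proof of (1).

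For the lower bound the simplification is smaller. We keep the instance of Wei et al., which follows Svitkina and Fleischer (2008). Their proof imports a lemma about the query size most likely to distinguish two functions. We replace that lemma by one chain of inequalities.

## 2 Robust Submodular Partitioning ($\lambda=0$)

**Notation:** Let $V=\{1,\dots,n\}$, $S_{<v}=S\cap\{1,\dots,v-1\}$, and $f(v\mid S)=f(S\cup\{v\})-f(S)$. Monotonicity says that these gains are nonnegative. Submodularity says that $f(v\mid T)\le f(v\mid S)$ whenever $S\subseteq T$ and $v\notin T$. For a vector $p$, write $p(S)=\sum_{v\in S}p(v)$. Every normalized $f$ satisfies the telescoping identity

$$
\sum_{v\in S}f(v\mid S_{<v})=f(S). \tag{2}
$$

### 2.1 Hardness of SLB

**Theorem 1** (Wei et al., 2015). *Fix $0<\epsilon<1$ and let $m=o(\sqrt{n/\log n})$. For every algorithm, possibly randomized, that makes polynomially many queries, there are homogeneous instances of SLB on which its output costs more than $(1-\epsilon)m$ times the optimum with probability $1-o(1)$.*

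### 2.2 An Approximation Algorithm for SLB

It is not enough to give each item to the block with the smallest gain. Let $f_1(S)=|S|$, and let $f_2(S)=3$ for every nonempty $S$. That rule puts everything in block 1, at cost $n$, because block 2 never makes progress toward its start-up cost.

**GreedLevel:** We repair this by charging every block for every item. Besides its actual contents $A_i$, block $i$ keeps a set $L_i(t)$ for each *level* $t\in[0,1)$. It bids for a new item its gain averaged over the levels. The lowest bid wins and becomes the *price* of the item. Every block then adds the item to as many levels as that price pays for.

> **Algorithm 1: GreedLevel**
>
> 1. Let $A_i=L_i(t)=\emptyset$ for all $i$ and all $t\in[0,1)$.
> 2. For $v=1,\dots,n$:
>    - Let $g_i(t)=f_i(v\mid L_i(t))$ for each $i$.
>    - Let $p(v)=\min_i\int_0^1 g_i(t)\,dt$. Add $v$ to $A_i$ for one minimizing $i$.
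>    - For each $i$, let $x_i(v)$ be the largest $x\in[0,1]$ with $\int_0^x g_i(t)\,dt=p(v)$. Add $v$ to $L_i(t)$ for all $t<x_i(v)$.
> 3. Output $\hat\pi=(A_1,\dots,A_m)$.

The number $x_i(v)$ exists because $\int_0^x g_i$ grows continuously from $0$ to at least $p(v)$. The winning block has $x_i(v)=1$, so

$$
A_i\subseteq L_i(t)\quad\text{for all } i \text{ and } t. \tag{3}
$$

Only the numbers $x_i(v)$ need to be stored, since $L_i(t)$ consists of the processed items $u$ with $x_i(u)>t$. Each $g_i$ is thus a step function, and every integral is a finite sum.

In the example above, block 2 bids $3,2,1,0,0,\dots$ against the constant bid $1$ of block 1. Neither block ends with cost above $3$.

**Theorem 2.** *GreedLevel runs in polynomial time and makes at most $mn(n+1)$ queries. For every block $i$ and every $\pi\in\Pi$,*

$$
f_i(A_i)\ \le\ p(V)\ \le\ \sum_{j=1}^m f_j(A_j^\pi).
$$

This is (1). The right side is at most $m\max_j f_j(A_j^\pi)$, so GreedLevel is an $m$-approximation for heterogeneous SLB, matching Theorem 1.

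## 3 General Submodular Partitioning ($0\le\lambda\le1$)

The mixed case needs no further algorithm.

**Theorem 3.** *The output of GreedLevel satisfies $F_\lambda(\hat\pi)\le m\min_{\pi\in\Pi}F_\lambda(\pi)$ simultaneously for all $\lambda\in[0,1]$.*

**Comparison with the relaxation:** Wei et al. state this guarantee for their rounding procedures, whereas we attain it with a different algorithm. Their analysis also bounds the output against the fractional optimum. We check that this is not lost, although our proofs do not use it.

Their program replaces $f_i(A_i^\pi)$ in $F_\lambda$ by

$$
\tilde f_i(z_i)=\int_0^1 f_i(\{v:z_i(v)>t\})\,dt,
$$

where $z_i\in[0,1]^V$ and $\sum_i z_i(v)\ge1$ for all $v$. The proof of Theorem 2 shows that $f_i(B)\ge p(B)$ for all $B\subseteq V$. Integrating gives $\tilde f_i(z_i)\ge\sum_v p(v)z_i(v)$, and summing over $i$ gives $\sum_i\tilde f_i(z_i)\ge p(V)$. The relaxed objective is therefore at least $p(V)/m\ge F_\lambda(\hat\pi)/m$.

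In this notation, their own argument is that rounded block $i$ contains only items with $z_i(v)\ge1/m$. Its cost is thus at most the integrand for every $t<1/m$, and hence at most $m\tilde f_i(z_i)$. That argument must be supplied with an optimal $z$, and computing one is the step we remove.

## 4 Conclusions

The tight factor $m$ for mixed robust/average submodular partitioning follows from diminishing returns and a telescoping sum. The algorithm behind the proof is deterministic and does not need to know $\lambda$. It also works online, since it takes the items in any order, queries only items already seen, and never revises an assignment. We do not know whether (1) can be achieved with $O(mn)$ queries.

## Appendix

### Proof for Theorem 1

Let $k=\lceil n/m\rceil$ and $b=(1+\epsilon)k/m$. Place each item independently and uniformly in one of $m$ classes $V_1,\dots,V_m$, and define

$$
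h(S)=\min\{k,|S|\},\qquad f(S)=\min\Big\{k,\ \sum_{i=1}^m\min\{b,|S\cap V_i|\}\Big\}.
$$

Both functions are normalized, monotone and submodular, since sums and truncations preserve this class. Also $f\le h$. The partition into classes shows that the optimum for $f$ is at most $b$.

Fix the algorithm's random bits and run it on $h$. List its queries and its $m$ output blocks. In each listed set $S$, fix a subset $T$ of size $h(S)\le k$. There are polynomially many such subsets, and they do not depend on the classes.

For $X=|T\cap V_i|$ we have $\mathbb E(1+\epsilon)^X=(1+\epsilon/m)^{|T|}\le e^{\epsilon k/m}$. Markov's inequality gives

$$
\Pr[X>b]\le e^{-ck/m}=n^{-\omega(1)},
$$

because $c=(1+\epsilon)\ln(1+\epsilon)-\epsilon>0$ and $k/m\ge n/m^2=\omega(\log n)$. By a union bound, with probability $1-o(1)$ no $T$ has more than $b$ items in any class. In that event every listed $S$ satisfies

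$$
h(S)=|T|=f(T)\le f(S)\le h(S).
$$

The algorithm then receives the same answers on $f$ as on $h$ and returns the same partition. One of its blocks has at least $k$ items. That block is on the list, so it costs $k$ under $f$. The ratio to the optimum is at least $k/b=m/(1+\epsilon)>(1-\epsilon)m$.

The probability bound is uniform in the random bits. By averaging, some fixed choice of classes defeats the algorithm with probability $1-o(1)$. ∎

### Proof for Theorem 2

Fix $i$, and write $L^t$ for the final value of $L_i(t)$. When item $v$ arrived, level $t$ held $L^t_{<v}$, and $v$ joined it exactly when $t<x_i(v)$. Summing the equation that defines $x_i(v)$ over any $B\subseteq V$ gives

$$
p(B)=\int_0^1\sum_{v\in B\cap L^t}f_i\big(v\mid L^t_{<v}\big)\,dt. \tag{4}
$$

For $B=V$, the integrand equals $f_i(L^t)$ by (2), which is at least $f_i(A_i)$ by (3). Hence $f_i(A_i)\le p(V)$.

For arbitrary $B$, submodularity, (2) and monotonicity bound the integrand from above by

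$$
\sum_{v\in B\cap L^t}f_i\big(v\mid (B\cap L^t)_{<v}\big)=f_i(B\cap L^t)\le f_i(B).
$$

Hence $p(B)\le f_i(B)$ for every $i$ and $B$. It follows that $p(V)=\sum_j p(A_j^\pi)\le\sum_j f_j(A_j^\pi)$, which proves both inequalities.

*Running time.* When $v$ arrives, the numbers $x_i(1),\dots,x_i(v-1)$ cut $[0,1)$ into at most $v$ intervals on which $g_i$ is constant. Two queries per interval determine $g_i$, for a total of at most $\sum_v 2mv=mn(n+1)$. Scanning the intervals in order yields $p(v)$ and $x_i(v)$, with $O(mn^2)$ arithmetic operations overall.

The numbers also have polynomial length. Scale rational oracle values to be integers of size at most $M$. Each new $x_i(v)$ is either $1$ or $a+(p(v)-\int_0^a g_i)/\gamma$, where $a$ is an existing endpoint and $\gamma\le M$ is a positive integer gain. Each item therefore multiplies a common denominator of all endpoints by at most $M^m$, so that denominator never exceeds $M^{mn}$. ∎

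### Proof for Theorem 3

The value $F_\lambda$ lies between the average and the maximum of the block costs. By Theorem 2, for every $\pi\in\Pi$,

$$
F_\lambda(\hat\pi)\le\max_i f_i(A_i)\le\sum_{j=1}^m f_j(A_j^\pi)\le m\,F_\lambda(\pi). \qquad ∎
$$
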